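\documentclass{article}
\usepackage[a4paper, total={5.8in, 8.6in}]{geometry}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Xr}{X_{i\cdot}}
\title{Transferring Gaussian Inference to Sparse Poisson Regression with Applications to Quadratic Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Inference in high-dimensional Poisson regression has been developed one functional at a time. This paper gives a comparison that covers all functionals. We assume a $k$-sparse regression vector, a bounded linear predictor, and a fixed design satisfying a two-sided restricted eigenvalue condition and a fourth moment condition. If $k\log p=o(\sqrt n)$ and $p\to\infty$, the law of any Gaussian sequence model statistic with a bounded number of values can be reproduced from the counts with vanishing error, and conversely. The noise levels in the two directions differ by a constant factor. Consequently, every homogeneous functional, including every quadratic form, has the same minimax rate in both models over star-shaped parameter sets. The transfer can fail when $k\log p\gg\sqrt n$. It holds although the two experiments are not equivalent in Le Cam's sense when $p\gg n$. As an application, we find the order of the shortest confidence interval at the null for $\beta\T A\beta$, for every positive semidefinite $A$ bounded by a constant multiple of its diagonal. The procedures are not claimed to run in polynomial time.
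\end{abstract}

\section{Introduction}

Count outcomes with many covariates are commonly analysed through the Poisson regression model
\begin{equation}
y_i\sim\text{Poisson}\big(e^{\Xr\T\beta}\big)\quad\text{independently for }1\le i\le n,
\label{eq: model}
\end{equation}
where $\beta\in\R^p$ has at most $k$ nonzero entries and $p$ may be far larger than $n$. The object of interest is usually a single number $f(\beta)$, such as a prediction or the size of a group of coefficients.

Rakshit and Guo \cite{RG} constructed bias-corrected confidence intervals for $x_*\T\beta$ and for quadratic forms $\beta\T A\beta$. They assume sub-Gaussian covariates, a bounded linear predictor and $k\log p\,(\log n)^{3/2}=o(\sqrt n)$. Near the null, the bias of their quadratic estimator can exceed its standard error, so they add $\tau/n$ to the variance with a constant $\tau>0$. The interval then has length at least of order $n^{-1/2}$, whatever $A$ is. How much inflation does a given matrix really need? More generally, how well can a given functional be estimated?

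Such questions are much better understood in the Gaussian sequence model
\begin{equation}
Y\sim N\big(\beta,(n\Gamma)^{-1}\big),\qquad \Gamma\text{ known and positive definite},
\label{eq: gaussian}
\end{equation}
particularly for $\Gamma=\I$. Debiasing imitates \eqref{eq: gaussian} for one coordinate or one linear combination. However, the Hessian of \eqref{eq: model} has rank at most $n$, while the noise in \eqref{eq: gaussian} has rank $p$. It is therefore unclear whether a nonlinear procedure using all $p$ coordinates of $Y$ has a counterpart in regression. We show that it does.

\subsection{Main Results and Contributions}

The positive results assume a bounded linear predictor and two deterministic conditions on the design. These conditions hold with high probability for sub-Gaussian covariates with a well-conditioned second moment matrix. That matrix may be unknown, and its inverse need not be sparse.
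\begin{enumerate}
\item \emph{Transfer.} If $k\log p=o(\sqrt n)$ and $p\to\infty$, any statistic with a bounded number of values can be carried from \eqref{eq: gaussian} to \eqref{eq: model}, or back, with vanishing error in law, uniformly in $\beta$ (Theorem \ref{thm: transfer}). It is enough that the statistic has a bounded number of likely values at each $\beta$ (Theorem \ref{thm: list}). This covers tests of arbitrary composite hypotheses and rounded estimators of arbitrary real functionals. Globally, the price is a constant factor in the noise level. For sub-Gaussian designs near a given regression vector, the factor is arbitrarily close to one, with $\Gamma$ the Fisher information.
\item \emph{Minimax rates.} If $k\log p\le c\sqrt n$ and $p$ is large, every homogeneous functional has the same minimax rate in the two models over every star-shaped parameter set (Theorem \ref{thm: rates}). This applies to $\beta\T A\beta$ for every $A$, with constants independent of $A$.
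\item \emph{Limits.} The transfer fails for some designs when $k\log p\gg\sqrt n$ and $k\le p^{1/3}$. When $p\gg n$, the whole vector $Y$ cannot be reproduced even for $k=1$ (Theorem \ref{thm: limits}).
\item \emph{The smallest inflation.} Under the sparsity condition in item 2, let $0\preceq A\preceq M_2\,\mathrm{diag}(A)$ for a constant $M_2$. The shortest honest interval for $\beta\T A\beta$ has length of order $\psi/n$ at $\beta=0$, where $\psi^2=\sum_jA_{jj}^2\exp\{-\psi/(kA_{jj})\}$ (Theorem \ref{thm: quadratic}). This corresponds to $\tau\asymp\psi^2/n$.
\end{enumerate}
These are statements about what is statistically possible. Our procedures solve convex feasibility problems of very large size.

\subsection{Related Work}

Debiasing originates in \cite{ZZ,vdG,JM}. Cai and Guo \cite{CG} identified $\sqrt n/\log p$ as the critical sparsity for one coefficient in linear regression, and Xie and Huang \cite{XH} study general loadings. Quadratic functionals are treated in \cite{GWCL,GRBC}, and the inflation in \cite{RG} follows \cite{GRBC}. Detection boundaries and rates for the Euclidean norm in sparse linear regression were obtained in \cite{ITV,ACP,CCCTW} for independent or weakly correlated covariates. Each of these papers treats a specific type of functional.

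In the sequence model, \cite{Baraud,CCT} give the rates for sparse detection and for $\|\beta\|_2^2$. Chhor, Mukherjee and Sen \cite{CMS} solve detection with unequal variances, which amounts to a diagonal $A$. The Gaussian calculations behind Theorem \ref{thm: quadratic} adapt their thresholds and priors.

Comparing experiments through problems with finitely many actions goes back to Blackwell \cite{Blackwell} and Torgersen \cite{Torgersen}. Gaussian linear experiments on all of $\R^p$ are ordered by their information matrices \cite{HT}, so a regression with $p>n$ never dominates \eqref{eq: gaussian} there. We show that, on sparse vectors and for finitely many actions, a restricted eigenvalue inequality can replace that order. This differs from Le Cam equivalence for smooth generalized regression \cite{GN}.

The proof uses interpolation with a smoothed extremum, as in \cite{GT,CCK}. It was also suggested by the tensorization of the less noisy order between channels \cite{PW}. The verification of the restricted eigenvalue condition is standard \cite{RWY,LW}.

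\subsection{Organization and Notation}

Section \ref{sec: method} describes the construction and Section \ref{sec: theory} states its properties. Section \ref{sec: quadratic} treats quadratic functionals and group tests. Section \ref{sec: discussion} lists open questions, and Section \ref{sec: proofs} contains the proofs.

Throughout, $p\ge2$, $k\ge1$, and the design $X\in\R^{n\times p}$ is fixed unless stated otherwise. For a constant $L>0$, put
\[
s=k\log p,\qquad \delta=\frac{s^2}{n},\qquad
\Theta_k=\{\beta:\|\beta\|_0\le k,\ \|X\beta\|_\infty\le L\}.
\]
The Hessian is $\widehat H(b)=n^{-1}\sum_ie^{\Xr\T b}\Xr\Xr\T$. The laws in \eqref{eq: model} and \eqref{eq: gaussian} are $\PP_\beta$ and $\GG_\beta$. Statistics may be randomized. We write $\preceq$ for the semidefinite order, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. Positive constants $c,C$ may change between lines. They depend only on the constants named in the relevant assumptions, and never on $n,p,k$ or the particular functional.

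\section{Inference for General Functionals}
\label{sec: method}

Fix a parameter set $\Theta\subset\Theta_k$ and a statistic $T=T(Y)$ with values in $\{1,\dots,K\}$. For example, $T$ may be the outcome of a test. We build a statistic $T'$ of the counts in three steps.
\begin{enumerate}
\item Split the counts by binomial thinning into independent Poisson vectors $y^{(1)}$ and $y^{(2)}$. Both keep the full design.
\item From $y^{(1)}$, compute a pilot $b\in\Theta$ with error at most $C\sqrt{s/n}$.
\item Find functions $\phi_a\ge0$ with $\sum_a\phi_a=1$ such that
\begin{equation}
\E_\beta\,\phi_a(y^{(2)})\le e^{\varepsilon}\,\GG_\beta(T=a)
\quad\text{for all $a$ and all $\beta\in\Theta$ with }\|\beta-b\|_2\le C\sqrt{s/n}.
\label{eq: program}
\end{equation}
Report $T'=a$ with probability $\phi_a(y^{(2)})$.
\end{enumerate}

The main task is to show that \eqref{eq: program} is feasible for small $\varepsilon$. By duality, this is a comparison of Bayes risks. We follow a smoothed Bayes risk along a path that increases the Poisson exposure while decreasing the Gaussian precision. To leading order, its derivative involves the two information matrices only through $n\,v\T\widehat H(b)v$ and $n\,v\T\Gamma v$, where $v$ is a difference of posterior means.

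Such a $v$ is dense, but convexity gives $\|v\|_1^2\le Cks/n$. A restricted eigenvalue inequality compares the two forms up to $C\log p\,\|v\|_1^2\le C\delta$. The nonlinearity of the link adds fourth order terms, which are also at most $C\delta$. Neither estimate involves $T$.

\section{Theoretical Properties}
\label{sec: theory}

We use two conditions on the design, with a constant $M\ge1$.
\begin{enumerate}
\item[(D1)] $4M^2s\le n$, and for all $u\in\R^p$,
\[
\frac{\|u\|_2^2}{M}-M\frac{\log p}{n}\|u\|_1^2\le\frac{\|Xu\|_2^2}{n}\le M\|u\|_2^2+M\frac{\log p}{n}\|u\|_1^2 .
\]
\item[(D2)] For all $2k$-sparse $u$,
\[
\sum_{i=1}^n\min\{(\Xr\T u)^2,(\Xr\T u)^4\}\le M\big(n\|u\|_2^4+s\|u\|_2^2\big).
\]
\end{enumerate}
Condition (D1) gives
\begin{equation}
\|u\|_2^2/(2M)\le\|Xu\|_2^2/n\le2M\|u\|_2^2\quad\text{for all $2k$-sparse }u,
\label{eq: sparse eig}
\end{equation}
so $\Theta_k$ is compact. If $\delta\le1$, (D2) shows that $\Theta_k$ contains every $k$-sparse vector of norm at most $cn^{-1/4}$.

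The next two conditions specify which Gaussian model is used on $\Theta$. They involve constants $\eta\in(0,1)$ and $M_1\ge1$, and are required for all $b\in\Theta$ and $u\in\R^p$.
\begin{enumerate}
\item[(H1)] $u\T\Gamma u\le(1-\eta)\,u\T\widehat H(b)u+M_1\frac{\log p}{n}\|u\|_1^2$.
\item[(H2)] $u\T\widehat H(b)u\le(1-\eta)\,u\T\Gamma u+M_1\frac{\log p}{n}\|u\|_1^2$, and $\Gamma\succeq M_1^{-1}\I$.
\end{enumerate}
They place no further restriction on the design. Indeed, take $\eta=1/2$, $M_1=Me^L$ and $\sigma^2=2Me^L$. Under (D1), on all of $\Theta_k$,
\begin{equation}
\text{(H1) holds for }\Gamma=\sigma^{-2}\I,\qquad\text{(H2) holds for }\Gamma=\sigma^2\I.
\label{eq: global}
\end{equation}

\begin{proposition}
\label{prop: design}
Suppose the rows of $X$ are i.i.d., $\|\Xr\T u\|_{\psi_2}\le M_0\|u\|_2$ for all $u$, and $\E\Xr\Xr\T\succeq M_0^{-1}\I$. Let $s\le cn$.
\begin{enumerate}
\item[(a)] With probability at least $1-p^{-k}-2e^{-cn}$, {\rm (D1)} and {\rm (D2)} hold with $M$ depending only on $M_0$.
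\item[(b)] Fix $\eta\in(0,1/10]$ and $\beta_0$ with $|\Xr\T\beta_0|\le L$ almost surely. Put
\[
H_0=\E\big[e^{\Xr\T\beta_0}\Xr\Xr\T\big],\qquad
\mathcal N=\{\beta\in\Theta_k:\|X(\beta-\beta_0)\|_\infty\le\eta\}.
\]
With probability at least $1-2e^{-cn}$, on $\mathcal N$ condition {\rm (H1)} holds for $\Gamma=(1-4\eta)H_0$ and {\rm (H2)} holds for $\Gamma=(1+4\eta)H_0$. Here $c$ and $M_1$ depend only on $M_0,L,\eta$.
\end{enumerate}
\end{proposition}

\subsection{Guarantees for the Transfer}

\begin{theorem}
\label{thm: transfer}
Suppose {\rm (D1)} and {\rm (D2)} hold, and let $\Theta\subset\Theta_k$. Put
\[
\varepsilon=\min\{1,\delta^{1/4}\}\log K+C\max\{\delta,\delta^{1/4}\}.
\]
If {\rm (H1)} holds, then for every statistic $T$ of $Y$ with $K$ values there is a statistic $T'$ of $y$ such that
\begin{equation}
\PP_\beta(T'\in B)\le e^\varepsilon\,\GG_\beta(T\in B)+p^{-k}\quad\text{for all }\beta\in\Theta\text{ and all sets }B.
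\label{eq: transfer}
\end{equation}
If {\rm (H2)} holds, the same is true with the two models exchanged.
\end{theorem}

For fixed $K$, the laws of $T$ and $T'$ thus merge in total variation as $\delta\to0$ and $p\to\infty$. A test keeps its whole power function, including its size.

The theorem also has content for $\delta>1$, where it transfers tests whose Gaussian errors are below $e^{-C\delta}$. For a linear functional this gives the separation $C\|x_*\|_2(n^{-1/2}+k\log p/n)$ familiar from debiasing.

An estimator has many possible values, but after rounding only a few are likely at a given $\beta$. Only that smaller number matters.

\begin{theorem}
\label{thm: list}
Suppose {\rm (D1)}, {\rm (D2)} and {\rm (H1)} hold, $\Theta\subset\Theta_k$ and $\delta\le1/2$. Let $T$ be a statistic of $Y$ with countably many values. For each $\beta\in\Theta$, let $\mathcal T_\beta$ be a set of at most $K$ of these values. There is a statistic $T'$ of $y$ such that, for all $\beta\in\Theta$ and $B\subset\mathcal T_\beta$,
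\[
\PP_\beta(T'\in B)\ge\GG_\beta(T\in B)-C\delta^{1/4}\log(K/\delta)-p^{-k}.
\]
Under {\rm (H2)} in place of {\rm (H1)}, the same is true with the two models exchanged.
\end{theorem}

\subsection{Guarantees for Inference for \texorpdfstring{$f(\beta)$}{f(beta)}}

For any real function $f$, define the minimax half-length of a fixed-length confidence interval,
\[
R_\alpha(f,\Theta)=\inf\Big\{\ell>0:\ \inf_{\beta\in\Theta}\PP_\beta\big(|\widehat f-f(\beta)|\le\ell\big)\ge1-\alpha\text{ for some estimator }\widehat f\Big\}.
\]
Let $R^{\rm G}_\alpha(f,\Theta;\Gamma)$ be the same quantity in \eqref{eq: gaussian}.

\begin{theorem}
\label{thm: rates}
Suppose {\rm (D1)} and {\rm (D2)} hold, $\alpha\in(0,1/4]$, $\delta\le c$ and $p\ge C$.
\begin{enumerate}
\item[(a)] Let $\Theta\subset\Theta_k$ satisfy $t\Theta\subset\Theta$ for $0<t\le1$, and let $f(t\beta)=t^df(\beta)$ for $t>0$. Then
\[
c\,R^{\rm G}_\alpha(f,\Theta;\I)\le R_\alpha(f,\Theta)\le C\,R^{\rm G}_\alpha(f,\Theta;\I).
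\]
The constants depend only on $M,L,\alpha,d$.
\item[(b)] Suppose the conclusion of Proposition \ref{prop: design}(b) holds with $\eta<\alpha$, and allow $c,C$ to depend on $\eta$ and $M_1$. For every $\Theta\subset\mathcal N$ and every $f$,
\[
\frac{R^{\rm G}_{\alpha+\eta}\big(f,\Theta;(1+4\eta)H_0\big)}{1+\eta}\le R_\alpha(f,\Theta)\le(1+\eta)\,R^{\rm G}_{\alpha-\eta}\big(f,\Theta;(1-4\eta)H_0\big).
\]
\end{enumerate}
\end{theorem}

The problem defining $R_\alpha$ involves the observed design and not its distribution. Part (b) therefore matches, up to the slack $\eta$, a Gaussian procedure that knows the population Fisher information. It does so even when $p\gg n$, where that matrix cannot be estimated in operator norm.

\subsection{Limits of the Transfer}

\begin{theorem}
\label{thm: limits}
\begin{enumerate}
\item[(a)] Let $2\le k\le p^{1/3}$ and $s\le n/\log n$, with $n,p$ sufficiently large. There is a design satisfying {\rm (D1)} and {\rm (D2)} with an absolute constant $M$ such that every estimator obeys
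\[
\sup_{\beta\in\Theta_k}\PP_\beta\big(|\widehat\beta_1-\beta_1|\ge cs/n\big)\ge1/3 .
\]
\item[(b)] Fix $\sigma_0>0$. Suppose {\rm (D1)} holds and $p\ge Cn$. For every $\R^p$-valued statistic $\widetilde Y$ of $y$, there is $\beta\in\Theta_k$ with $\|\beta\|_0\le1$ at which the law of $\widetilde Y$ has total variation distance at least $c$ from $N(\beta,\sigma_0^2\I/n)$.
\end{enumerate}
\end{theorem}

In the sequence model $\beta_1$ is estimable at rate $n^{-1/2}$. Part (a) thus shows that Theorem \ref{thm: rates}(a) can fail once $\delta\to\infty$. Part (b) shows that some restriction on the statistic in Theorems \ref{thm: transfer} and \ref{thm: list} is necessary.

\section{Application to Quadratic Functionals}
\label{sec: quadratic}

Let $A\neq0$ be a known positive semidefinite $p\times p$ matrix and $Q_A=\beta\T A\beta$. A form on a group $G$ is included by padding with zeros. Theorem \ref{thm: rates}(a) already identifies the minimax rate for each $A$ with its Gaussian counterpart. To make the rate near the null explicit, let $\psi=\psi_k(A)$ be the unique positive solution of
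\begin{equation}
\psi^2=\sum_{j:A_{jj}>0}A_{jj}^2\exp\Big(-\frac{\psi}{kA_{jj}}\Big).
\label{eq: psi}
\end{equation}

\begin{theorem}
\label{thm: quadratic}
Suppose {\rm (D1)} and {\rm (D2)} hold, $\alpha\in(0,1/4]$, $\delta\le c$ and $p\ge C$.
\begin{enumerate}
\item[(a)] If $A\preceq M_2\,\mathrm{diag}(A)$, there is an interval ${\rm CI}$ such that, for all $\beta\in\Theta_k$,
\[
\PP_\beta\Big(Q_A\in{\rm CI}\ \text{ and }\ {\rm length}({\rm CI})\le C\Big\{\frac{\|A\beta\|_2}{\sqrt n}+\frac{\psi_k(A)}{n}\Big\}\Big)\ge1-\alpha .
\]
\item[(b)] For every such positive semidefinite $A$, with or without the bound in (a), every test $\phi$ satisfies
\[
\PP_0(\phi=1)+\sup\big\{\PP_\beta(\phi=0):\beta\in\Theta_k,\ Q_A\ge c\psi_k(A)/n\big\}\ge1-\alpha .
\]
Any interval with coverage $1-\alpha$ on $\Theta_k$ has length at least $c\psi_k(A)/n$ with $\PP_0$-probability at least $1-3\alpha$.
\end{enumerate}
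\end{theorem}

The condition in (a) bounds the largest eigenvalue of the correlation matrix of $A$. It allows singular matrices and arbitrary diagonal weights. The length in (a) is that of an interval with variance of order $\|A\beta\|_2^2/n+\tau/n$, where $\tau=\psi_k(A)^2/n$. By (b), no procedure can use an inflation of smaller order. We do not claim that the estimator of \cite{RG} remains valid with this $\tau$.

\underline{\textbf{Group Significance and Interaction Test}}: Let $A$ be the identity on $G$. Equation \eqref{eq: psi} becomes $\psi e^{\psi/(2k)}=\sqrt{|G|}$. Reject $H_0:\beta_G=0$ when $0\notin{\rm CI}$. Under the conditions of Theorem \ref{thm: quadratic}, this attains the optimal separation
\[
\|\beta_G\|_2^2\asymp\frac kn\log\Big(1+\frac{\sqrt{|G|}}{k}\Big)
\]
for every group size, in the presence of an unknown sparse $\beta_{-G}$. The separation is $o(n^{-1/2})$ when $\delta\to0$. The test for treatment--mediator interaction in \cite{RG} is the case where $G$ indexes the products of the treatment with the mediators.

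\section{Discussion}
\label{sec: discussion}

Under our design conditions and below the sparsity level $\sqrt n/\log p$, optimal inference for a real functional in Poisson regression reduces to a problem in the Gaussian sequence model. Upper and lower bounds both carry over.

Three questions remain open here. We do not know which efficiently computable Gaussian statistics have efficiently computable counterparts. For matrices outside the class in Theorem \ref{thm: quadratic}(a), we identify the rate with a Gaussian quantity but give no closed form for it. Finally, we keep the bounded linear predictor of \cite{RG} and do not treat overdispersion.

\section{Proofs}
\label{sec: proofs}

The main step is the following local comparison.

\begin{lemma}
\label{lem: local}
Let $\mu_i>0$, $J=\sum_i\mu_i\Xr\Xr\T$, $\Omega\succ0$, $\lambda\ge1$ and $\eta\in(0,1)$. Suppose every $u$ in a set $U\subset\R^p$ satisfies
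\[
\|u\|_1\le R,\qquad\lambda\|Xu\|_\infty\le B_0,\qquad\sum_i\mu_i(\Xr\T u)^4\le\Delta .
\]
Let $P_u=\bigotimes_i{\rm Poisson}(\mu_ie^{\Xr\T u})$ and $G_u=N(u,\Omega^{-1})$. Put $\varepsilon=\lambda^{-1}\log K+C\lambda^3\Delta/\eta$, where $C$ depends only on $B_0$.
\begin{enumerate}
\item[(a)] Suppose $v\T\Omega v\le(1-\eta)v\T Jv+\Delta$ whenever $\|v\|_1\le2R$. For every Gaussian statistic $T$ with $K$ values, there is a Poisson statistic $T'$ with $P_u(T'=a)\le e^\varepsilon G_u(T=a)$ for all $u\in U$ and all $a$.
\item[(b)] If $(1+\eta)v\T Jv\le v\T\Omega v+\Delta$ whenever $\|v\|_1\le2R$, the same holds with the models exchanged.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem: local}}

\underline{Step 1: duality.} Both families are dominated by their member at $u=0$. The randomized rules $(\phi_1,\dots,\phi_K)$ form a convex weak$^*$ compact subset of $(L^\infty)^K$, and each required inequality defines a closed subset. By the finite intersection property, we may assume that $U$ is finite.

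Let $N_i$ be Poisson processes of rates $\mu_i$, and let $W$ be a Brownian motion with covariance matrix $\Omega$, all independent. Define
\[
\Lambda_u(t,t')=\exp\Big\{\sum_i\big[N_i(t)\Xr\T u-t\mu_i(e^{\Xr\T u}-1)\big]+u\T W(t')-\frac{t'}2u\T\Omega u\Big\}.
\]
Then $\Lambda_u(1,0)$ represents $dP_u/dP_0$ and $\Lambda_u(0,1)$ represents $dG_u/dG_0$. For weights $c_a(u)>0$, put $V_a=\sum_uc_a(u)\Lambda_u$.

The vectors $(P_u(T'=a))_{u,a}$ form a compact convex set. If (a) fails, this set is strictly separated from $\{x:x_{u,a}\le e^\varepsilon G_u(T=a)\}$. The separating weights are nonnegative, and by strictness they can be made positive. For these weights,
\begin{align*}
\E\min_aV_a(1,0)&=\min_{T'}\sum_{u,a}c_a(u)P_u(T'=a)\\
&>e^\varepsilon\sum_{u,a}c_a(u)G_u(T=a)\ge e^\varepsilon\,\E\min_aV_a(0,1).
\end{align*}
For (a) it is therefore enough to prove, for all positive weights,
\begin{equation}
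\E\min_aV_a(1,0)\le e^\varepsilon\,\E\min_aV_a(0,1).
\label{eq: bayes}
\end{equation}
For (b) we need the same inequality with $(1,0)$ and $(0,1)$ exchanged.

\underline{Step 2: derivatives of a smoothed minimum.} Let $\Phi(V)=(\sum_aV_a^{-\lambda})^{-1/\lambda}$, so that
\begin{equation}
K^{-1/\lambda}\min_aV_a\le\Phi(V)\le\min_aV_a.
\label{eq: softmin}
\end{equation}
With $w_a=V_a^{-\lambda}/\sum_{a'}V_{a'}^{-\lambda}$, differentiation gives
\[
V_a\partial_a\Phi=w_a\Phi,\qquad V_aV_{a'}\partial_a\partial_{a'}\Phi=(1+\lambda)\big(w_aw_{a'}-w_a\mathbf 1\{a=a'\}\big)\Phi .
\]
Let $\pi_a(u)=c_a(u)\Lambda_u/V_a$, a probability distribution on $U$, and set
\[
m_a=\sum_u\pi_a(u)u,\qquad v_a=m_a-\sum_{a'}w_{a'}m_{a'},\qquad r_{ai}=\sum_u\pi_a(u)e^{\Xr\T u}.
\]
By convexity, $\|v_a\|_1\le2R$.

Write $F(t,t')=\E\,\Phi(V(t,t'))$. In the variable $t'$ we have $dV_a=V_am_a\T dW$, so It\^o's formula yields
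\begin{equation}
\partial_{t'}F=-\frac{1+\lambda}{2}\,\E\Big[\Phi\sum_aw_av_a\T\Omega v_a\Big].
\label{eq: dG}
\end{equation}
In the variable $t$, a jump of $N_i$ multiplies $V_a$ by $r_{ai}$, and so multiplies $\Phi$ by $(\sum_aw_ar_{ai}^{-\lambda})^{-1/\lambda}$. Between jumps, $dV_a=-V_a\sum_i\mu_i(r_{ai}-1)dt$. Hence
\begin{equation}
\partial_tF=-\E\Big[\Phi\sum_i\mu_id_i\Big],\qquad d_i=\sum_aw_ar_{ai}-\Big(\sum_aw_ar_{ai}^{-\lambda}\Big)^{-1/\lambda}.
\label{eq: dP}
\end{equation}
Since $U$ is finite, all integrands are bounded by a fixed multiple of $\sup_{t,t'\le1}V_1$, which has all moments. This justifies taking expectations and shows that both derivatives are continuous.

\underline{Step 3: expansion of $d_i$.} Fix $i$ and put
\[
\omega_i^2=\sum_aw_a(\Xr\T v_a)^2,\qquad\zeta_i^4=\sum_{a,u}w_a\pi_a(u)(\Xr\T u)^4.
\]
Then $\omega_i\le\zeta_i\le B_0/\lambda$. In this step, implied constants depend only on $B_0$. Let $\bar r=\sum_aw_ar_{ai}$, $x_a=r_{ai}/\bar r-1$ and $\xi^2=\sum_aw_ax_a^2$. We have
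\[
r_{ai}=1+\Xr\T m_a+O\Big(\sum_u\pi_a(u)(\Xr\T u)^2\Big).
\]
Jensen's inequality and the triangle inequality give
\[
\bar r=1+O(\zeta_i),\qquad\xi=\omega_i+O(\zeta_i^2),\qquad\sum_aw_ax_a^4=O(\zeta_i^4).
\]
By Cauchy--Schwarz, $\sum_aw_a|x_a|^3=O(\xi\zeta_i^2)$.

Each $1+x_a$ lies in $[e^{-2B_0/\lambda},e^{2B_0/\lambda}]$. On this range the second and third derivatives of $(1+x)^{-\lambda}$ are $O(\lambda^2)$ and $O(\lambda^3)$. Since $\sum_aw_ax_a=0$, the quantity $h=\sum_aw_a(1+x_a)^{-\lambda}-1$ satisfies
\[
0\le h\le C\lambda^2\xi^2,\qquad h=\frac{\lambda(1+\lambda)}2\xi^2+O(\lambda^3\xi\zeta_i^2).
\]
Also $d_i=\bar r\{1-(1+h)^{-1/\lambda}\}=\bar r\{h/\lambda+O(h^2/\lambda)\}$. Here $h^2/\lambda=O(\lambda^3\xi^4)=O(\lambda^2\xi\zeta_i^2)$, because $\xi=O(\zeta_i)=O(1/\lambda)$. It follows that
\begin{equation}
\Big|d_i-\frac{1+\lambda}2\omega_i^2\Big|\le C\lambda^2(\omega_i\zeta_i^2+\zeta_i^4)\le\eta\,\frac{1+\lambda}2\omega_i^2+\frac{C\lambda^3}{\eta}\zeta_i^4 .
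\label{eq: expansion}
\end{equation}

\underline{Step 4: interpolation.} The distributions $w$ and $\pi_a$ are the same for every $i$. Therefore
\[
\sum_i\mu_i\omega_i^2=\sum_aw_av_a\T Jv_a,\qquad\sum_i\mu_i\zeta_i^4\le\Delta .
\]
Under the hypothesis of (a), equations \eqref{eq: dG}--\eqref{eq: expansion} give
\begin{align*}
\frac{d}{dt}F(t,1-t)&\le\E\Big[\Phi\Big\{\frac{1+\lambda}2\sum_aw_av_a\T\big(\Omega-(1-\eta)J\big)v_a+\frac{C\lambda^3\Delta}{\eta}\Big\}\Big]\\
&\le\frac{C\lambda^3\Delta}{\eta}F(t,1-t).
\end{align*}
Integrating and using \eqref{eq: softmin} proves \eqref{eq: bayes}. Under the hypothesis of (b), the other side of \eqref{eq: expansion} shows that the derivative is at least $-C\lambda^3\Delta F(t,1-t)/\eta$. This gives the exchanged inequality. \hfill$\square$

\subsection{Proof of Proposition \ref{prop: design}}

Let $E=X\T X/n-\E\Xr\Xr\T$. Fix $t\in(0,1)$ and let $m=\lfloor ct^2n/\log p\rfloor$, which is at least one when $s/n$ is small. Apply Bernstein's inequality on a net, with a union bound over supports. With probability at least $1-2e^{-ct^2n}$, every principal submatrix of $E$ of size at most $2m$ then has operator norm at most $t$.

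Split any $u$ into blocks $u_1,u_2,\dots$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_l\|u_l\|_2\le\|u\|_2+\|u\|_1/\sqrt m$, and so
\begin{equation}
|u\T Eu|\le t\Big(\sum_l\|u_l\|_2\Big)^2\le2t\big(\|u\|_2^2+\|u\|_1^2/m\big).
\label{eq: deviation}
\end{equation}
Taking $t$ small gives (D1).

For a unit vector $u$ and $I\subset\{1,\dots,n\}$, the probability that $\sum_{i\in I}(\Xr\T u)^2>C(|I|+x)$ is at most $e^{-x}$. Take a union bound over $I$, over supports and over $1/2$-nets. With probability at least $1-e^{-s}$,
\[
\sum_{i\in I}(\Xr\T u)^2\le C\{s+|I|\log(en/|I|)\}
\]
for all nonempty $I$ and all $2k$-sparse unit vectors $u$.

Let $j_0$ be the largest $j\le n$ with $j\log(en/j)\le s$, or zero if there is none. Write $Xu=z+z'$, where $z$ keeps the $j_0$ largest entries in absolute value. Then $\|z\|_2^2\le Cs$. For $j>j_0$, the $j$th largest squared entry is at most $C\log(en/j)$, so $\|z'\|_4^4\le Cn$. The function $g(x)=\min(x^2,x^4)$ satisfies $g(x+x')\le16\{g(x)+g(x')\}$. Hence $\sum_ig(r\Xr\T u)\le C(sr^2+nr^4)$ for all $r>0$, which is (D2).

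For (b), apply \eqref{eq: deviation} to the sub-Gaussian rows $e^{\Xr\T\beta_0/2}\Xr$. Since $H_0\succeq e^{-L}M_0^{-1}\I$, a small $t$ gives
\[
|u\T(\widehat H(\beta_0)-H_0)u|\le\eta\,u\T H_0u+C\frac{\log p}n\|u\|_1^2 .
\]
For $b\in\mathcal N$ we have $e^{-\eta}\widehat H(\beta_0)\preceq\widehat H(b)\preceq e^\eta\widehat H(\beta_0)$. The claims follow from $(1-\eta)^2e^{-\eta}\ge1-4\eta$ and $e^\eta(1+\eta)\le(1-\eta)(1+4\eta)$, valid for $\eta\le1/10$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm: transfer}}

\underline{From Gaussian to Poisson.} Thin $y$ into independent vectors $y^{(1)},y^{(2)}$ with exposures $\eta/2$ and $1-\eta/2$. Let $\widehat b$ maximize the likelihood of $y^{(1)}$ over $\Theta_k$. Put $\nu_i=\E y_i^{(1)}$ and $z=X(\widehat b-\beta)$. Since $\|z\|_\infty\le2L$, optimality gives
\[
c\|z\|_2^2\le\sum_i\nu_i(e^{z_i}-1-z_i)\le(y^{(1)}-\nu)\T z .
\]
On each subspace spanned by at most $2k$ columns of $X$, take a $1/2$-net of the unit sphere of the norm $\sqrt s\|\cdot\|_2+s\|\cdot\|_\infty$. At most $(5p)^{2k}\le e^{Cs}$ points are needed in total. By Bernstein's inequality, with probability at least $1-e^{-s}$ the right side above is at most $C(\sqrt s\|z\|_2+s\|z\|_\infty)$.

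On this event $\|z\|_2^2\le Cs$, and \eqref{eq: sparse eig} gives $\|\widehat b-\beta\|_2\le r:=C\sqrt{s/n}$. Fix a finite $r$-net of $\Theta$ contained in $\Theta$, and let $b$ be a net point nearest to $\widehat b$. Then $\|b-\beta\|_2\le3r$ with probability at least $1-p^{-k}$.

For each net point $b$, let $U_b=\{\beta'-b:\beta'\in\Theta,\ \|\beta'-b\|_2\le3r\}$. Each $u\in U_b$ is $2k$-sparse, so $\|u\|_1\le R:=3r\sqrt{2k}$, and $R^2\log p\le C\delta$. Since $\|Xu\|_\infty\le2L$, (D2) gives
\[
\sum_i(\Xr\T u)^4\le C(nr^4+sr^2)\le C\delta .
\]
In particular, $\lambda\|Xu\|_\infty\le C$ for $\lambda=\max\{1,\delta^{-1/4}\}$.

Take $\mu_i=(1-\eta/2)e^{\Xr\T b}$ and $\Omega=n\Gamma$. As $1-\eta\le(1-\eta/2)^2$, (H1) implies the hypothesis of Lemma \ref{lem: local}(a), with $\eta/2$ in place of $\eta$ and $\Delta=C\delta$. Since $\lambda^3\delta=\max\{\delta,\delta^{1/4}\}$, the lemma solves \eqref{eq: program} with the stated $\varepsilon$. Apply the solution for the observed $b$ to $y^{(2)}$. Conditioning on $y^{(1)}$ and summing over $a\in B$ proves \eqref{eq: transfer}.

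\underline{From Poisson to Gaussian.} Using auxiliary Gaussian noise, split $Y$ into independent vectors $Y^{(1)},Y^{(2)}$ with mean $\beta$ and precisions $(\eta/2)n\Gamma$ and $(1-\eta/2)n\Gamma$. Let $\widehat b$ be a $k$-sparse vector closest to $Y^{(1)}$. Then
\[
\|\widehat b-\beta\|_2\le2\max_{|S|\le2k}\|(Y^{(1)}-\beta)_S\|_2 .
\]
Since $\Gamma\succeq M_1^{-1}\I$, this is at most $C\sqrt{s/n}$ with probability at least $1-p^{-k}$. Define $b$ and $U_b$ as before. Take $\mu_i=e^{\Xr\T b}$ and $\Omega=(1-\eta/2)n\Gamma$. As $(1+\eta/2)(1-\eta)\le1-\eta/2$, (H2) implies the hypothesis of Lemma \ref{lem: local}(b), again with $\eta/2$ and $\Delta=C\delta$. We conclude in the same way. \hfill$\square$

\subsection{Proof of Theorem \ref{thm: list}}

We treat the first direction. The other is identical.

Allow rules $(\phi_a)$ with $\phi_a\ge0$ and $\sum_a\phi_a\le1$, since leftover mass can be assigned arbitrarily at the end. These rules form a compact convex set in the product weak$^*$ topology. It is therefore enough to treat finitely many pairs $(\beta,B)$. By the minimax theorem, it is then enough to prove the inequality on average when $(\beta,B)$ is drawn from any prior on these pairs.

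Fix such a prior, and let $\PP$ and $\GG$ denote the joint laws. Put $g_a=\PP(a\in B\mid y)$, so that $\sum_ag_a\le K$. The rule that maximizes $g_a$ has $\PP(T'\in B)=\E\max_ag_a$.

Let $K'=\lceil K^2/\delta\rceil$, and let $h$ map the values of $T$ to $\{1,\dots,K'\}$. Apply Theorem \ref{thm: transfer} to $h(T)$ and the complement of $h(B)$. We obtain a statistic $T_h$ of $y$ with
\[
\GG(T\in B)-C\delta^{1/4}\log K'-p^{-k}\le\PP\big(T_h\in h(B)\big)\le\E\max_j\sum_{a:h(a)=j}g_a .
\]
Here we used $\min\{1,e^\varepsilon-1\}\le2\varepsilon$. Nonnegative numbers with sum $S$ and maximum $m$ satisfy $\sum_{a\ne a'}g_ag_{a'}\ge S^2-mS\ge(S-m)^2$. Therefore
\[
\max_j\sum_{a:h(a)=j}g_a\le\max_ag_a+\Big(\sum_{a\ne a',\,h(a)=h(a')}g_ag_{a'}\Big)^{1/2}.
\]
Now average over $h$ with independent uniform values on the finite union of the sets $B$, and any fixed value elsewhere. The last term has mean at most $K/\sqrt{K'}\le\sqrt\delta$. This gives the required bound on $\E\max_ag_a$. \hfill$\square$

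\subsection{Proof of Theorem \ref{thm: rates}}

Suppose an estimator in one model is within $\ell>0$ of $f(\beta)$ with probability at least $1-\alpha'$, for all $\beta\in\Theta$. For a fixed $\kappa\in(0,1]$, round it to the grid $\kappa\ell\,\mathbb Z$. Let $\mathcal T_\beta$ consist of the grid points within $(1+\kappa)\ell$ of $f(\beta)$. There are at most $2/\kappa+3$ of them. By Theorem \ref{thm: list}, the other model has an estimator with error at most $(1+\kappa)\ell$ and failure probability at most $\alpha'+\kappa$, provided $\delta\le c$ and $p\ge C$. Taking $\kappa=\eta$ in each direction proves (b).

For (a), we first note how to change the Gaussian noise level. Suppose error $\ell$ is attainable on $\Theta$ with probability $2/3$ when each coordinate has standard deviation $\varsigma$. Split an observation with standard deviation $\sigma\varsigma$ into $m$ independent copies with standard deviation $t\varsigma$, where $t=\sigma\sqrt m\ge1$. After division by $t$, each copy has mean $\beta/t\in\Theta$ and standard deviation $\varsigma$. Each therefore estimates $f(\beta)=t^df(\beta/t)$ within $t^d\ell$ with probability $2/3$. For $m=\lceil C\log(1/\alpha)\rceil$, the median fails with probability at most $\alpha/2$.

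For the upper bound, use this observation to pass from $\Gamma=\I$ to $\Gamma=\sigma^{-2}\I$. Then transfer to the Poisson model by \eqref{eq: global}, with $\kappa=\alpha/2$. For the lower bound, transfer a Poisson estimator to $\Gamma=\sigma^2\I$ with $\kappa=1/12$, and then pass to $\Gamma=\I$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm: limits}}

\underline{Proof of (a).} We adapt the construction of \cite{CG}. Both hypotheses are mixtures here, since the Poisson model has no free variance parameter.

Let $k'=k-1$ and let $S$ be a uniform $k'$-subset of $\{2,\dots,p\}$. Put $u=\mathbf 1_S/\sqrt{k'}$ and $\rho^2=c_1s/n$, with $c_1$ small. For a uniform sign $\omega$, draw the rows of $X$ from $N(0,\Sigma)$ and $y$ from \eqref{eq: model}, where
\[
\Sigma=\I+\omega\rho(e_1u\T+ue_1\T),\qquad\beta=\frac{\rho(u-\omega\rho e_1)}{\sqrt{1-\rho^2}} .
\]
Then $\Xr\T\beta=\rho V_i$, where $V_i$ is standard normal and independent of $X_{i1}$. Since $\rho^2\le c_1/\log n$, we have $\|X\beta\|_\infty\le L$ with probability $1-o(1)$. Clipping the linear predictor to $[-L,L]$ thus changes the law by $o(1)$ in total variation. We work with the clipped law.

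Let $q$ be the marginal law of $y_i$, which does not depend on $(S,\omega)$. As a reference law for one observation, take $\Xr\sim N(0,\I)$ and $y_i\sim q$ independently. Write $\E_0$ for its expectation. For fixed $\omega$, the likelihood ratio $\Lambda_u$ is a fixed function of $(X_{i1},y_i,\Xr\T u)$. The pair $(X_{i1},y_i)$ has the same distribution under both laws, so $\E_0[\Lambda_u\mid X_{i1},y_i]=1$. A Hermite expansion in the last argument gives
\[
\E_0\Lambda_u\Lambda_{u'}=1+\sum_{j\ge1}b_j(u\T u')^j,\qquad b_j\ge0,\quad\sum_{j\ge1}b_j=\E_0\Lambda_u^2-1 .
\]

The $\chi^2$-divergence of ${\rm Poisson}(\mu)$ from ${\rm Poisson}(\mu')$ is $\exp\{(\mu-\mu')^2/\mu'\}-1$. By convexity, the divergence of the conditional law of $y_i$ from $q$ is at most $C\rho^2(1+V_i^2)$. The Gaussian density ratio $g$ of the covariates satisfies $\E_0g^2=(1-\rho^2)^{-1}$, and $\E_0g^4\le C$ for small $\rho$. Thus $\E_0\Lambda_u^2\le1+C\rho^2$.

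Since $u\T u'=|S\cap S'|/k'\in[0,1]$, the second moment of the $n$-sample likelihood ratio, mixed over $S$, is at most
\[
\E\exp\big(Cc_1\log p\,|S\cap S'|\big)\le\Big(1+\frac{k'p^{Cc_1}}{p-1}\Big)^{k'}=1+o(1).
\]
The last step uses $k\le p^{1/3}$ and a small $c_1$. Both mixtures therefore approach the same reference law, and the Bayes error for $\omega$ is $1/2-o(1)$.

By Proposition \ref{prop: design}, (D1) and (D2) hold with probability $1-o(1)$. Hence, for some design satisfying both, the conditional Bayes error minus the conditional probability that $\beta\notin\Theta_k$ is at least $1/3$. An estimate of $\beta_1$ with error less than $\rho^2$ determines $\omega$. This proves (a).

\underline{Proof of (b).} Suppose the distance is at most $\epsilon$ at $\beta=0$ and at every $\beta^{(j)}=ae_j/\sqrt n$, where $a\le\sigma_0$ is a small constant. With $z=X\beta^{(j)}$, \eqref{eq: sparse eig} gives $\|z\|_2^2\le2Ma^2$, so $\beta^{(j)}\in\Theta_k$. Let $\Lambda_j=d\PP_{\beta^{(j)}}/d\PP_0$ and $Z=X\T(y-\mathbf 1)/\sqrt n$. With $b=\sum_i(e^{z_i}-1)^2$, direct calculation gives
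\[
\E_0(\Lambda_j-1-aZ_j)^2=e^b-1-b+\sum_i(e^{z_i}-1-z_i)^2\le Ca^4 .
\]
Let $h\in\{-1,1\}^p$ be the vector of signs of $\widetilde Y$. Then
\[
\frac a{2\sigma_0}-4\epsilon\le\E_{\beta^{(j)}}h_j-\E_0h_j\le a\,\E_0h_jZ_j+Ca^2 .
\]
Let $\Pi$ be the projection onto the row space of $X$, which contains $Z$. Under $\PP_0$, the law of $h$ is within $\epsilon$ of the uniform law, so $\E_0\|\Pi h\|_2^2\le n+\epsilon p$. Also $\E_0\|Z\|_2^2\le2Mp$. Averaging over $j$ and using Cauchy--Schwarz, we get
\[
\frac a{2\sigma_0}-4\epsilon\le a\sqrt{2M(n/p+\epsilon)}+Ca^2 .
\]
This is false if $a$ is first chosen small, and $n/p$ and $\epsilon$ are then small enough. \hfill$\square$

\subsection{Proof of Theorem \ref{thm: quadratic}}

Write $d_j=A_{jj}$ and discard coordinates with $d_j=0$, whose rows in $A$ vanish. Put $\nu=\psi/k$ and $x_j=\nu/d_j$. Then \eqref{eq: psi} reads $\sum_jd_j^2e^{-x_j}=\psi^2$.

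\underline{Proof of (a).} Work in \eqref{eq: gaussian} with $\Gamma=\sigma^{-2}\I$. Splitting and rescaling gives three independent copies $Y^{(l)}=\theta+Z^{(l)}$, where $Z^{(l)}\sim N(0,\I)$ and $\theta=\sqrt{n/3}\,\beta/\sigma$. Select
\[
S=\{j:\ d_j\ge\nu\ \text{ or }\ (Y_j^{(1)})^2\ge4x_j\}.
\]
Let $A'$ be $A$ with the rows and columns in $S$ set to zero. Put $\widetilde A=A-A'$ and $\widehat Q=(Y^{(2)})\T\widetilde AY^{(3)}$.

For $j\notin S$ we have $d_j\theta_j^2\le8\nu+2\nu(Z_j^{(1)})^2$. Summing over the support of $\theta$ and using $\|A'\|_{\rm op}\le M_2\nu$ gives
\begin{equation}
\E\,\theta\T A'\theta\le10M_2\psi,\qquad\E\|A'\theta\|_2^2\le10M_2^2\psi^2 .
\label{eq: missed}
\end{equation}
By monotonicity of eigenvalues, $\|A_{S,S}\|_F^2\le M_2^2\sum_{j\in S}d_j^2$. The rows of the correlation matrix of $A$ have norm at most $M_2$, so $\|A_{S,S^c}\|_F^2\le M_2^2\nu\sum_{j\in S}d_j$. Hence
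\begin{equation}
\E\|\widetilde A\|_F^2\le3M_2^2\sum_jd_j\max(d_j,\nu)\,\GG_\beta(j\in S)\le C\psi^2 .
\label{eq: frob}
\end{equation}
For the last inequality, distinguish three kinds of terms.
\begin{itemize}
\item If $x_j\le1$, the term is at most $e\,d_j^2e^{-x_j}$.
\item If $x_j>1$ and $\theta_j=0$, it is at most $2d_j^2x_je^{-2x_j}\le2d_j^2e^{-x_j}$.
\item There are at most $k$ other terms, each at most $\nu^2$.
\end{itemize}
The error of $\widehat Q$ is
\[
\widehat Q-\theta\T A\theta=-\theta\T A'\theta+\theta\T\widetilde A(Z^{(2)}+Z^{(3)})+(Z^{(2)})\T\widetilde AZ^{(3)} .
\]
Let $\ell=\|A\theta\|_2+\psi$. By \eqref{eq: missed}, \eqref{eq: frob} and Markov's inequality, with probability at least $1-\alpha/2$,
\[
|\widehat Q-\theta\T A\theta|\le C_1\ell,\qquad\|\widetilde AY^{(2)}-A\theta\|_2\le C_1\psi .
\]
On this event, $\widehat\ell=\|\widetilde AY^{(2)}\|_2+(C_1+1)\psi$ lies in $[\ell,(2C_1+1)\ell]$. Define $T=(j,m)$ by $j=\lceil\log_2\widehat\ell\rceil$ and $m=\lfloor2^{-j}\widehat Q\rfloor$. Then $T$ belongs to
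\[
\mathcal T_\beta=\big\{(j,m)\in\mathbb Z^2:\ \ell\le2^j\le(4C_1+2)\ell,\ \ |m-2^{-j}\theta\T A\theta|\le C_1+1\big\},
\]
a set of bounded size. Theorem \ref{thm: list} gives a Poisson statistic $(j',m')$ that lies in $\mathcal T_\beta$ with probability at least $1-\alpha$. The interval
\[
{\rm CI}=\frac{3\sigma^2}{n}\,2^{j'}\,[\,m'-C_1-1,\ m'+C_1+1\,]
\]
has the stated coverage and length.

\underline{Proof of (b).} Let $q_j=kd_j^2e^{-x_j}/\psi^2=e^{-x_j}/(kx_j^2)$, so that $\sum_jq_j=k$. For a small absolute constant $c_1$, put
\[
\pi_j=c_1\min(q_j,1),\qquad a_j^2=x_j\max(q_j,1).
\]
Draw the $\theta_j$ independently, equal to $\pm a_j$ with probability $\pi_j/2$ each and to zero otherwise.

We first bound the second moment. If $q_j\le1$, then $\pi_j^2a_j^4e^{a_j^2}\le q_j/k$. If $q_j>1$, then $a_j^4\le q_j/k\le1$, so the same expression is at most $eq_j/k$. Using $\cosh t-1\le t^2e^t$ for $t\ge0$, an independent copy $\theta'$ satisfies
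\begin{equation}
\E\cosh(\theta\T\theta')=\prod_j\big\{1+\pi_j^2(\cosh a_j^2-1)\big\}\le e^e .
\label{eq: second moment}
\end{equation}

Next, $\E\,\theta\T A\theta=c_1\psi$ and $d_ja_j^2\le\psi$. Averaging over the signs and using $A\succeq0$,
\[
\E(\theta\T A\theta)^2\le3\,\E\Big(\sum_jd_j\theta_j^2\Big)^2\le6c_1\psi^2 .
\]
By the Paley--Zygmund inequality, $\theta\T A\theta\ge c_1\psi/2$ with probability at least $c_1/24$. The probability that $\|\theta\|_0>k$ is at most $(c_1k)^{k+1}/(k+1)!\le(ec_1)^2$, which is at most $c_1/48$ for small $c_1$. Separating the terms with $x_j>\log(ep)$ gives
\[
\E\|\theta\|_2^2\le\sum_jq_jx_j\le k\log(ep)+1\le Cs .
\]
Hence, for a large $C$, the symmetric event
\[
\{\theta\T A\theta\ge c_1\psi/2,\ \ \|\theta\|_0\le k,\ \ \|\theta\|_2^2\le Cs\}
\]
has probability at least $c_1/96$.

Condition the prior on this event and set $\beta=c_2\theta/(\sigma\sqrt n)$ with $c_2\le1$. Then $Q_A\ge c\psi/n$, and (D2) gives $\beta\in\Theta_k$ when $\delta$ is small. In \eqref{eq: gaussian} with $\Gamma=\sigma^2\I$, the $\chi^2$-divergence of this mixture from $\GG_0$ equals, by symmetry, the conditional mean of $\cosh(c_2^2\theta\T\theta')-1$. By \eqref{eq: second moment}, it is at most $(96/c_1)^2c_2^4e^e$.

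For small $c_2$, every Gaussian test therefore has total error at least $1-\alpha/2$. Theorem \ref{thm: transfer} and \eqref{eq: global} turn any Poisson test into a Gaussian one, increasing the total error by at most $\alpha/2$. This proves the first claim.

Finally, given an interval with coverage $1-\alpha$, reject when it meets $[c\psi/n,\infty)$. This test has type II error at most $\alpha$, so it rejects with $\PP_0$-probability at least $1-2\alpha$. The interval also contains zero with $\PP_0$-probability at least $1-\alpha$. The bound on its length follows. \hfill$\square$

\end{document}
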